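\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}
\newcommand{\myparagraph}[1]{\par\medskip\noindent\textit{#1}}

\title[PTFs need exponentially many moments]{Polynomial Threshold Functions Need
Exponentially Many Moments under Strongly Log-Concave Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

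\begin{document}

\begin{abstract}
Slot, Tiegel \& Wiedmer showed that polynomial threshold functions (PTFs) can be
testably learned under the standard Gaussian by matching a number of moments that
does not depend on the dimension $n$. For degree $d$ and error $\e$, this number is
now known to be $\tilde\Theta(d^2/\e^2)$. For halfspaces, the Gaussian bound holds
under every isotropic strongly log-concave distribution. We ask whether the result
for PTFs extends in the same way, and show that it does not. We give a distribution
whose strong log-concavity parameter is arbitrarily close to that of the Gaussian,
and under which
\[
  \min\big\{2^{\Omega(d/\e)},\ \Omega(nd^2/\e^2)\big\}
\]
moments are needed for every $d\geq 2$. The same bound holds for the degree of
$L_1$-approximating polynomials. We also show that neither term can be improved much:
$2^{\tilde O(1/\e^2)}$ moments suffice for $d=2$ in every dimension, and
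$\tilde O(nd^2/\e^2)$ moments suffice for every $d$ when the gradient of the
log-density has the same order of magnitude as for the Gaussian.
\end{abstract}

\maketitle

\section{Introduction}
In agnostic learning, we see samples $(x,z)\in\R^n\times\{\pm1\}$ and want a
classifier whose error is at most $\opt+\e$, where $\opt$ is the smallest error within
a given concept class. The standard algorithm for this task is polynomial regression.
It runs in time $n^{O(k)}$, and it succeeds if every concept is $\e$-close to a
polynomial of degree $k$ in $L_1(\cD)$, where $\cD$ is the distribution of
$x$~\cite{KKMS}. In the \emph{testable} model of Rubinfeld \& Vasilyan~\cite{RV}, the
algorithm must in addition check that the data resembles $\cD$ closely enough for its
guarantee to apply. The standard check compares moments.

\subsection{Moment matching}
We consider polynomial threshold functions (PTFs) of degree $d$, that is, functions
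$\sign(p)$ with $\deg p\le d$. The case $d=1$ gives halfspaces.

\begin{definition}[Moment complexity]
We write $k(\cD,d,\e)$ for the least $k$ with the following property. If $\cD'$ has the
same moments as $\cD$ up to degree $k$, then $|\E_{\cD}f-\E_{\cD'}f|\le\e$ for every
degree-$d$ PTF $f$.
\end{definition}

Gollakota, Klivans \& Kothari~\cite{GKK} showed how bounds of this type yield testable
learners. Slot, Tiegel \& Wiedmer~\cite{STW}, building on Kane~\cite{Kane}, followed
this route to learn PTFs testably under the standard Gaussian $\gamma$, using
$O_d(\e^{-4d\cdot7^d})$ moments. Diakonikolas \& Kane~\cite{DK} have since proved that
$k(\gamma,d,\e)=\tilde O(d^2/\e^2)$, which is optimal up to logarithms. There is thus
little left to gain in $d$ and $\e$, and we turn to the assumption on the distribution.

\myparagraph{How special is the Gaussian?}
A density $e^{-V}$, with $V:\R^n\to\R$, is \emph{$\kappa$-strongly log-concave} if
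$V(x)-\kappa|x|^2/2$ is convex. It is \emph{isotropic} if it has mean $0$ and covariance
$I_n$. Isotropy forces $\kappa\le1$, and the Gaussian has $\kappa=1$. The following is
therefore a very mild relaxation of Gaussianity.

\begin{definition}[Nearly Gaussian distributions]
For $\delta\in(0,1)$, let $\cG_n(\delta)$ be the class of isotropic,
$(1-\delta)$-strongly log-concave distributions on $\R^n$. For $\cD\in\cG_n(\delta)$
with density $e^{-V}$, put $S(\cD)\coloneqq\sqrt n+\E_\cD|\nabla V|$.
\end{definition}

Note that $S(\gamma)\le2\sqrt n$. For halfspaces the relaxation is free: for fixed
$\delta$, every $\cD\in\cG_n(\delta)$ has $k(\cD,1,\e)=\tilde O(1/\e^2)$~\cite{GKK}.
These distributions also have Gaussian concentration, and their polynomials are
hypercontractive and anti-concentrated~\cite{CW}. One might therefore expect the result
of~\cite{STW} to extend to them.

\subsection{Our contributions}
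Our main result is that it does not, already for $d=2$.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]\label{thm:introlower}
Fix $\delta\in(0,1)$. For every even $n\ge8$ there is a $\cD_*\in\cG_n(\delta)$ with
$S(\cD_*)\le3\sqrt n$ such that, for all $d\ge2$ and all sufficiently small $\e>0$,
\[
  k(\cD_*,d,\e)\ \ge\ \min\big\{2^{\Omega(d/\e)},\ \Omega(nd^2/\e^2)\big\}.
\]
The same degree is needed to approximate degree-$d$ PTFs to error $\e$ in $L_1(\cD_*)$.
\end{theorem}

The density of $\cD_*$ is proportional to the minimum of two Gaussian densities. To our
knowledge, the best earlier lower bound for $\cG_n(\delta)$ was the Gaussian one,
$\Omega(d^2/\e^2)$. To see the difference, take $d=2$ and $\e=1/(C\log n)$, or take $\e$
constant and $d=C\log n$. Polylogarithmically many moments suffice under $\gamma$, while
more than $n$ are needed under $\cD_*$. Moment matching and polynomial regression thus
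go from quasi-polynomial to exponential time. We also show that it does not help to
replace the monomials by other bounded test functions chosen independently of the
marginal.

Our second result shows that both terms of the minimum describe the true behavior.

\begin{theorem}[Informal version of Theorem~\ref{thm:upper}]\label{thm:introupper}
Every $\cD\in\cG_n(1/10)$ satisfies
\[
  k(\cD,2,\e)\le2^{\tilde O(1/\e^2)}
  \qquad\text{and}\qquad
  k(\cD,d,\e)\le\tilde O\big(S(\cD)^2d^2/\e^2\big).
\]
\end{theorem}

So for quadratics there is a dimension-free bound, and it is exponential in a power of
$1/\e$. Moreover, once $d/\e\ge C\log n$, the worst moment complexity among
$\cD\in\cG_n(1/10)$ with $S(\cD)\le3\sqrt n$ is $\tilde\Theta(nd^2/\e^2)$. In this
range, leaving the Gaussian costs exactly a factor $n$, up to logarithms.

\myparagraph{Limitations.}
Our lower bound is unconditional, but it concerns moments, polynomial regression and
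fixed test functions. It does not rule out learners that adapt non-polynomial features
to the marginal. For $d=2$, the exponent is only located between $1/\e$ and roughly
$1/\e^2$. For $d\ge3$, we do not know whether any dimension-free bound holds on all of
$\cG_n(1/10)$.

\subsection{Previous work}
The works closest to ours are~\cite{STW} and~\cite{DK}. The first suggested our lower
bound, and the second supplies the method for one of our upper bounds.

\myparagraph{Obstructions from the push-forward.}
Bun \& Steinke~\cite{BS} proved that the sign function has no polynomial approximations
under certain heavy-tailed distributions on the line. Extending this, \cite{STW} showed
that a Gaussian PTF $\sign(p)$ need not be approximable by polynomials of the form
$q\circ p$. This excludes one type of approximator, and others do work. In our example,
the law of a quadratic form obstructs \emph{all} approximators. That law is essentially
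the two-sided exponential. Its slow approximation rate $1/\log k$ is
classical~\cite{FGR,NT}; see~\cite{BK} for a recent treatment by complex analysis. The
two-sided exponential is not strongly log-concave, and the new point is that it can be
hidden inside a distribution that is.

\myparagraph{Upper bounds.}
Moment matching for halfspaces under log-concave distributions was studied
in~\cite{KKM,GKK}. The sandwiching bounds of~\cite{KSV} cover concepts of low intrinsic
dimension, and grow polynomially with that dimension. Smooth functions can be
approximated at the Gaussian rate under strongly log-concave distributions~\cite{GR}.
This is consistent with Theorem~\ref{thm:introlower}, because our PTF changes sign at
distance about $n^{-1/2}$ from a typical point. That polynomials can be this concentrated
under log-concave distributions is known; an example is $|x|^2$ on the ball~\cite{GM}.
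Our bound $\tilde O(S^2d^2/\e^2)$ adapts the wave-operator argument of~\cite{DK}.

\section{Technical overview}

\subsection{Preliminaries}
The letters $c,C$ denote positive absolute constants that may change from line to line.
We set $\sign(0)=1$, write $T_b$ for the Chebyshev polynomial of degree $b$, and identify
distributions with their densities. We write $|\cdot|$ for the Euclidean norm of the
entries of a vector or tensor, and $\|\cdot\|_\nu$ for the norm of $L_2(\nu)$. We use the
following standard results.

\begin{fact}[{\cite[Chapter 5]{BE}}]\label{fact:poly}
Let $q$ be a real univariate polynomial of degree at most $k$.
\begin{enumerate}
\item[(a)] If $|q|\le1$ on $[-1,1]$, then $|q'|\le k^2$ on $[-1,1]$, and
$|q(t)|\le(2|t|)^k$ for real $|t|\ge1$.
\item[(b)] The set $\{t\in\R:|q'(t)|>\lambda|q(t)|\}$ has Lebesgue measure at most
$Ck/\lambda$.
\end{enumerate}
\end{fact}

\begin{fact}[{\cite[Theorems 7 and 8]{CW}}]\label{fact:CW}
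Let $\nu$ be a log-concave probability density and $p\neq0$ a polynomial of degree at most
$d$. Then $\nu(|p|\le\alpha\,\E_\nu|p|)\le Cd\alpha^{1/d}$ for all $\alpha>0$. If $d\le2$,
then $(\E_\nu p^4)^{1/4}\le C\,\E_\nu|p|$.
\end{fact}

\begin{fact}[\cite{BL}]\label{fact:BL}
If $V(x)-\frac12x^\top Mx$ is convex and $M\succ0$, then the probability density
proportional to $e^{-V}$ has covariance at most $M^{-1}$. If $X\sim\cD\in\cG_n(1/10)$,
then $(\E|\langle\xi,X\rangle|^j)^{1/j}\le C\sqrt j\,|\xi|$ for all $j\ge1$ and
$\xi\in\R^n$.
\end{fact}

\subsection{Overview of the proof of Theorem~\ref{thm:introlower}: the lower bound}
Let $n=2m$, split $x=(x',x'')\in\R^m\times\R^m$, and put
\begin{equation}\label{eq:mu}
  g(x)\coloneqq|x'|^2-|x''|^2,\qquad
  \mu(x)\coloneqq Z^{-1}e^{-\delta|g(x)|/4}\,\gamma(x),
\end{equation}
where $Z$ normalizes $\mu$. The distribution $\cD_*$ is the isotropic rescaling of $\mu$,
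and the hard PTF is $\sign(T_{\lfloor d/2\rfloor}(g))$.

\myparagraph{Squeezing a quadratic form.}
The Hessian of $g$ has bounded operator norm, so the factor $e^{-\delta|g|/4}$ costs little
convexity. Yet $g$ has standard deviation about $\sqrt n$ under $\gamma$, so its Gaussian
density is almost flat on the scale $1/\delta$. Under $\mu$, the law of $g$ is therefore
close to a two-sided exponential.

\myparagraph{Why other polynomials do not help.}
Exponential tails alone are no obstruction. For $m=2$, the form $g$ is two-sided
exponential already under $\gamma$, but an approximator can then work with the four
coordinates. We must show that this option disappears as $m$ grows. By symmetry, an
approximator may be taken to be a polynomial in $|x'|^2$ and $|x''|^2$. After fixing
$|x''|^2\approx m$, it is a polynomial in $g$, which ranges over a half-line starting near
$-m$. We show that on this half-line, a polynomial of degree $k$ behaves near the origin
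like one of degree $O(\log k+\sqrt{k/m})$. The first term comes from the exponential
weight and the second from the endpoint. They give the two terms in
Theorem~\ref{thm:introlower}.

\subsection{Overview of the proof of Theorem~\ref{thm:introupper}: the upper bounds}
For $d=2$, we show that exponential tails are the worst that can occur. Every quadratic is
subexponential on the scale of its own standard deviation, however small that is. This
reduces the problem to one dimension.

For general $d$, the argument of~\cite{DK} uses that polynomials diagonalize the
Ornstein--Uhlenbeck operator, which is special to the Gaussian. We use the Euclidean wave
operator instead. It produces band-limited functions, whose expectations are nearly
determined by moments. To control it in a weighted norm, we dominate $\cD$ by a density
whose logarithm is $O(S)$-Lipschitz.

\section{A lower bound for nearly Gaussian distributions}

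The formal statement of our main result is as follows.

\begin{theorem}[Formal version of Theorem~\ref{thm:introlower}]\label{thm:lower}
Let $\delta\in(0,1)$ and let $n\ge8$ be even. There is a $\cD_*\in\cG_n(\delta)$ with
$S(\cD_*)\le3\sqrt n$, and for each $d\ge2$ a degree-$d$ PTF $f$, such that the following
hold for every $k\ge2$, with
\begin{equation}\label{eq:Delta}
  \Delta\coloneqq c\,\delta\cdot\min\Big\{1,\ \frac{d}{\log k+\sqrt{k/n}}\Big\}.
\end{equation}
\begin{enumerate}
\item[(i)] Every polynomial $Q$ of degree at most $k$ has $\E_{\cD_*}|f-Q|\ge\Delta$.
\item[(ii)] Some distribution $\cD'$ has exactly the moments of $\cD_*$ up to degree $k$,
and $\E_{\cD'}f-\E_{\cD_*}f\ge\Delta$.
\item[(iii)] Suppose $k\le n/4$, and let $\psi_1,\dots,\psi_N:\R^n\to[-1,1]$ be measurable.
There is a distribution of labeled examples $(x,z)$, whose marginal is an orthogonal image
of $\cD_*$, on which some degree-$d$ PTF has error at most $(1-\Delta)/2$, but
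\[
  \sum_{i=1}^N\big(\E[z\psi_i(x)]\big)^2\le CN\sqrt n\,(k/n)^k.
\]
\end{enumerate}
\end{theorem}

For a small absolute constant $c'$, we have $\Delta>\e$ whenever $\e\le c'\delta$ and
$k\le\min\{e^{c'\delta d/\e},\,c'\delta^2nd^2/\e^2\}$. This gives
Theorem~\ref{thm:introlower}. We check the properties of $\cD_*$ in
Section~\ref{sec:dist}, solve a univariate problem in Section~\ref{sec:line}, and reduce to
it in Section~\ref{sec:reduce}. Section~\ref{sec:conclude} concludes by duality.

\subsection{The hard distribution}\label{sec:dist}

\begin{lemma}\label{lem:dist}
Let $X\sim\mu$, with $\mu$ as in~\eqref{eq:mu}. For some $\sigma>0$, the law $\cD_*$ of
$X/\sigma$ lies in $\cG_n(\delta)$ and has $S(\cD_*)\le3\sqrt n$.
\end{lemma}

\begin{proof}
We have $\mu\propto e^{-V_0}$, where
$V_0=\max\{\frac12|x|^2+\frac\delta4g,\ \frac12|x|^2-\frac\delta4g\}$. Both quadratics have
Hessian at least $(1-\delta/2)I_n$, so $\mu$ is $(1-\delta/2)$-strongly log-concave. It is
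invariant under $O(m)\times O(m)$ and under swapping $x'$ and $x''$. Hence it has mean $0$
and covariance $\sigma^2I_n$ for some $\sigma$. Integration by parts and homogeneity give
$n=\E\langle\nabla V_0(X),X\rangle=2\,\E V_0(X)$, so $(1+\delta/2)^{-1}\le\sigma^2\le1$.
The density of $X/\sigma$ is proportional to $e^{-\sigma^2V_0}$. It remains to note that
$\sigma^2(1-\delta/2)\ge1-\delta$ and $\sigma^2|\nabla V_0(x)|\le2|x|$.
\end{proof}

Statements (i)--(iii) are unaffected by rescaling, so from now on we work with $\mu$. The
next lemma bounds the joint density $w(A,B)$ of $A=|x'|^2$ and $B=|x''|^2$ under $\mu$.

\begin{lemma}\label{lem:density}
Let $s\in[m,m+\sqrt m]$, and let $A,B\ge m/2$ be such that $s$ lies between $A$ and $B$
(endpoints included). Then $w(A,B)\ge c\,\delta\,m^{-1/2}e^{-|A-B|}$. Moreover,
$Z\ge c/\sqrt m$.
\end{lemma}

\begin{proof}
Let $\pi_m(A)\propto A^{m/2-1}e^{-A/2}$ be the $\chi^2_m$ density, so that
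\[
  w(A,B)=Z^{-1}\pi_m(A)\pi_m(B)e^{-\delta|A-B|/4}.
\]
By Stirling's formula, $\pi_m\le C/\sqrt m$ everywhere and $\pi_m\ge c/\sqrt m$ on
$[m,m+\sqrt m]$. The upper bound gives $Z\le C/(\delta\sqrt m)$. The lower bound gives
$Z\ge c/\sqrt m$, by integrating over $A,B\in[m,m+\sqrt m]$ with $|A-B|\le1$. For $A\ge m/2$
we have $|(\log\pi_m)'(A)|=|\frac{m-2}{2A}-\frac12|\le\frac12$. Since
$|A-s|+|B-s|=|A-B|$, it follows that $\pi_m(A)\pi_m(B)\ge\pi_m(s)^2e^{-|A-B|/2}$.
\end{proof}

\subsection{Approximating a square wave on a half-line}\label{sec:line}
In this section $k\ge2$ and $M\ge1$, and we write
\[
  I\coloneqq[-M,\max\{k,M\}],\qquad \omega\coloneqq\log k+\sqrt{k/M}.
\]
Our goal is the following bound.

\begin{proposition}\label{prop:line}
Let $b\ge1$ and $F=\sign(T_b)$. Every real polynomial $q$ of degree at most $k$ satisfies
\[
  \int_I|F(t)-q(t)|\,e^{-|t|}\,dt\ \ge\ c\min\{1,b/\omega\}.
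\]
\end{proposition}

We need two lemmas. The first controls $q$ on a complex neighborhood of the origin.

\begin{lemma}\label{lem:growth}
If $q$ is real of degree at most $k$ and $\int_I|q(t)|e^{-|t|}\,dt\le1$, then
$|q(\zeta)|\le e^{C\omega}$ for all complex $|\zeta|\le2$.
\end{lemma}

\begin{proof}
Let $J$ be an interval of length one. By Fact~\ref{fact:poly}(a), $|q|$ is at least half of
$\max_J|q|$ on a subinterval of length $1/(4k^2)$, so $\max_J|q|\le8k^2\int_J|q|$.
Therefore $|q(t)|\le22k^2e^{|t|}$ for $t\in I$. In particular, $|q|\le22k^2e^k$ on $[0,k]$,
and Fact~\ref{fact:poly}(a) gives $|q(t)|\le22k^2e^k(6|t|/k)^k$ for $|t|\ge k$. With
$G(r)\coloneqq k\log(1+r/k)$, these two bounds imply
\[
  \log|q(t)|\le\log(22k^2)+6G(|t|)\qquad\text{for all }t\ge-M.
\]

We now unfold the half-line. Put $\tilde q(u)\coloneqq q(2u+u^2/M)$. For real $u$ we have
$2u+u^2/M\ge-M$. As $G$ is increasing and subadditive,
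\begin{equation}\label{eq:unfold}
  \log|\tilde q(u)|\le\log(22k^2)+6G(2|u|)+6G(u^2/M)\qquad(u\in\R).
\end{equation}
Given $|\zeta|\le2$, let $u_0=\zeta/(1+\sqrt{1+\zeta/M})$, where the square root has
non-negative real part. Then $|u_0|\le2$ and $\tilde q(u_0)=q(\zeta)$. For $|u|\le4$, the
right side of~\eqref{eq:unfold} is at most $\log(22k^2)+C$. So we are done if $u_0$ is
real.

Otherwise, $\log|\tilde q(u_0)|$ is at most the average of $\log|\tilde q|$ against the
Poisson kernel $|\mathrm{Im}\,u_0|/(\pi|u-u_0|^2)$, as this holds for each linear factor of
$\tilde q$. The kernel is a probability density, and it is at most $C/u^2$ for $|u|\ge4$.
Hence
\[
  \log|q(\zeta)|\le\log(22k^2)+C+C\int_4^\infty\frac{G(2u)}{u^2}\,du
  +C\int_0^\infty\frac{G(u^2/M)}{u^2}\,du .
\]
In the first integral, the range $u\le k$ contributes $O(\log k)$ because $G(2u)\le2u$, and
the range $u\ge k$ contributes $O(1)$. The second integral equals
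$\sqrt{k/M}\int_0^\infty v^{-2}\log(1+v^2)\,dv=\pi\sqrt{k/M}$.
\end{proof}

The second lemma is a classical type of estimate for unweighted approximation.

\begin{lemma}\label{lem:wave}
Every polynomial $q$ of degree at most $r$ has $\int_{-1}^1|F-q|\ge b/(r+2+2b)$.
\end{lemma}

\begin{proof}
Let $N$ be the least odd multiple of $b$ exceeding $r+2$, so $N\le r+2+2b$. Since
$q(\cos\theta)\sin^2\theta$ is a cosine polynomial of degree less than $N$, substituting
$t=\cos\theta$ gives
\[
  \int_{-1}^1|F-q|\ \ge\ \Big|\int_0^\pi(F-q)(\cos\theta)\cos(N\theta)\sin^2\theta\,d\theta\Big|
  =\Big|\frac{a_N}2-\frac{a_{N-2}+a_{N+2}}4\Big|,
\]
where $a_j=\int_0^\pi\sign(\cos b\theta)\cos(j\theta)\,d\theta$. We have
$a_{(2i+1)b}=2(-1)^i/(2i+1)$, and all other $a_j$ vanish. So $a_{N\pm2}$ are zero if
$b\ge2$, and have the opposite sign to $a_N$ if $b=1$. In both cases the right side is at
least $|a_N|/2=b/N$.
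\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:line}]
We may assume that the integral is at most $1$, so that $\int_I|q|e^{-|t|}\,dt\le3$. By
Lemma~\ref{lem:growth} and Cauchy's estimate, the coefficient of $t^j$ in $q$ has absolute
value at most $3e^{C\omega}2^{-j}$. Let $q_r$ be the truncation of $q$ to degree $r$. For a
suitable $r=O(\omega)$,
\[
  \int_{-1}^1|q-q_r|\le6e^{C\omega}2^{-r}\le\frac1{2(r+4)}\le\frac{b}{2(r+2+2b)}.
\]
Lemma~\ref{lem:wave}, applied to $q_r$, now gives
$\int_{-1}^1|F-q|\ge c\min\{1,b/\omega\}$. Finally, $[-1,1]\subseteq I$ and
$e^{-|t|}\ge1/e$ on $[-1,1]$.
\end{proof}

\subsection{Reduction to one variable}\label{sec:reduce}
Let $b=\lfloor d/2\rfloor$ and $f=\sign(T_b(g))$, which is a PTF of degree at most $d$. For
part (iii) we need to handle slightly more than polynomials. If $k>n/4$, let $\cW_k$ be the
space of polynomials of degree at most $k$. If $k\le n/4$, let $\cW_k$ be the span of all
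functions $a(|x|)Q(x)$ with $a$ bounded and measurable and $\deg Q\le k$.

\begin{proposition}\label{prop:reduce}
Every $Q\in\cW_k$ satisfies $\E_\mu|f-Q|\ge\Delta$, with $\Delta$ as in~\eqref{eq:Delta}.
\end{proposition}

\begin{proof}
Both $\mu$ and $f$ are invariant under $O(m)\times O(m)$, so averaging $Q$ over this group
does not increase the error. We may thus assume that $Q$ is a polynomial of degree at most
$k$ in $A=|x'|^2$ and $B=|x''|^2$. If $k\le n/4$, its coefficients may depend on $A+B$.

Let $M=m/2=n/4$. For $s\in[m,m+\sqrt m]$ and $t\in I$, put
\[
  (A,B)=\begin{cases}(s+t,\ s)&\text{if }k>M,\\ (s+t/2,\ s-t/2)&\text{if }k\le M.\end{cases}
\]
In both cases, this is a linear change of variables with Jacobian of absolute value one,
and $g=A-B=t$. In the second case $I=[-M,M]$ and $A+B=2s$. So in both cases $A,B\ge m/2$,
and for fixed $s$ the function $Q$ is a polynomial $q_s(t)$ of degree at most $k$. By
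Lemma~\ref{lem:density} and Proposition~\ref{prop:line},
\[
  \E_\mu|f-Q|\ge\frac{c\,\delta}{\sqrt m}\int_m^{m+\sqrt m}\!\!\int_I|F(t)-q_s(t)|e^{-|t|}\,dt\,ds
  \ge c\,\delta\min\{1,b/\omega\}.
\]
Since $b\ge d/3$ and $\omega=\log k+2\sqrt{k/n}$, the claim follows.
\end{proof}

\subsection{Proof of the lower bound}\label{sec:conclude}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:dist} gives the properties of $\cD_*$, and Proposition~\ref{prop:reduce}
gives (i). By the same proposition and the Hahn--Banach theorem in $L_1(\mu)$, there is an
$h:\R^n\to[-1,1]$ with
\begin{equation}\label{eq:witness}
  \E_\mu[hf]\ge\Delta,\qquad \E_\mu[hQ]=0\quad\text{for all }Q\in\cW_k .
\end{equation}
The distribution with density $(1+h)\mu$ proves (ii).

For (iii), let $R\in O(n)$ be uniformly random. Draw $X\sim\mu$, draw a label
$z\in\{\pm1\}$ with conditional mean $h(X)$, and output $(x,z)=(RX,z)$. The PTF
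$f\circ R^\top$ has error at most $(1-\Delta)/2$. Put $\phi=h\mu/\gamma$. Then
$\|\phi\|_\gamma^2\le1/Z\le C\sqrt n$ by Lemma~\ref{lem:density}, and
$\E[z\psi(x)]=\E_\gamma[\phi\cdot(\psi\circ R)]$ for every bounded $\psi$.

Let $\phi_r,\psi_r$ be the restrictions to the sphere of radius $r$, with its uniform
probability measure. As $\cW_k$ is closed under multiplication by bounded radial functions,
\eqref{eq:witness} shows that for almost every $r$, the function $\phi_r$ is orthogonal to
all spherical harmonics of degree at most $k$. The harmonics of each degree $j>k$ form an
irreducible representation of $O(n)$ of dimension at least
$\binom{n+j-2}{j}\ge\binom nk\ge(n/k)^k$. By Schur orthogonality,
\[
  \E_R\langle\phi_r,\psi_r\circ R\rangle^2\le(k/n)^k\|\phi_r\|^2\|\psi_r\|^2 .
\]
We take $\psi=\psi_i$, so that $\|\psi_r\|\le1$, and average over $r$ using Jensen's
inequality. This gives $\E_R(\E[z\psi_i(x)])^2\le C\sqrt n\,(k/n)^k$. Summing over $i$ shows
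that some $R$ is as required.
\end{proof}

These labels also show directly that regression fails. For every $Q$ of degree at most $k$
we have $\E|z-Q(X)|\ge\E[z(z-Q(X))]=1$. So the zero polynomial minimizes the $L_1$-loss,
although $\opt\le(1-\Delta)/2$.

\section{Near-optimality of the lower bound}

\begin{theorem}[Formal version of Theorem~\ref{thm:introupper}]\label{thm:upper}
Let $\cD\in\cG_n(1/10)$, $S=S(\cD)$ and $\e\in(0,1/2)$. Then
\begin{enumerate}
\item[(a)] $k(\cD,2,\e)\le\exp\big(C\e^{-2}\log^2(1/\e)\big)$;
\item[(b)] $k(\cD,d,\e)\le C(Sd/\e)^2\log^4(Sd/\e)$ for every $d\ge1$.
\end{enumerate}
\end{theorem}

In both parts it suffices to obtain error $O(\e)$ for non-constant $p$. Throughout, $\cD'$
has the same moments as $\cD$ up to degree $k$. We write
$e_\ell(s)\coloneqq\sum_{j\le\ell}s^j/j!$ for the truncated exponential. Comparing
coefficients shows that, for $s,s'\ge0$,
\begin{equation}\label{eq:trunc}
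  e_\ell(s)\,e_{\ell'}(s')\le e_{\ell+\ell'}(s+s'),\qquad (1+s/\ell)^\ell\le e_\ell(s).
\end{equation}
Both parts use the following smoothing variable, which we construct in
Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:U}
For every $\lambda>0$ and integer $\ell\ge2$, there is a symmetric random variable $U$ with
$\E\,e_\ell(\lambda|U|)\le C$ whose characteristic function vanishes outside $[-B,B]$,
where $B=C\lambda\log\ell$.
\end{lemma}

\subsection{A dimension-free bound for quadratics}
We first bound the tails of quadratics. The proof uses the self-concordance of log-Laplace
transforms, in the spirit of Bubeck \& Eldan~\cite{BuE}.

\begin{lemma}\label{lem:subexp}
If $\deg p\le2$, $\E_\cD p=0$ and $\E_\cD p^2=1$, then $\E_\cD e^{c|p|}\le C$.
\end{lemma}

\begin{proof}
Let $H$ be the Hessian of $p$, with operator norm $\|H\|$, and let
$\varphi(\theta)=\log\E_\cD e^{\theta p}\ge0$. When $|\theta|\,\|H\|<0.9$, the tilted
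distribution $\cD_\theta\propto e^{\theta p}\cD$ is well defined and log-concave. The second
and third central moments of $p$ under $\cD_\theta$ are $\varphi''(\theta)$ and
$\varphi'''(\theta)$. Fact~\ref{fact:CW} thus gives
$|\varphi'''|\le C(\varphi'')^{3/2}$, so $(\varphi'')^{-1/2}$ is $C$-Lipschitz. As
$\varphi(0)=\varphi'(0)=0$ and $\varphi''(0)=1$, there is an absolute constant $c_0>0$ with
\[
  \varphi(\theta)\le\theta^2\qquad\text{whenever }|\theta|\le c_0\text{ and }|\theta|\,\|H\|<0.9 .
\]
It remains to show that $\|H\|\le C$. Suppose that $\|H\|\ge1/c_0$. Replacing $p$ by $-p$
if necessary, choose a unit vector $v$ with $Hv=-\|H\|v$, and let $\theta=0.4/\|H\|$. By
Fact~\ref{fact:BL} with $M=0.9I_n-\theta H$, the variance of $\langle v,x\rangle$ under
$\cD_\theta$ is at most $1/1.3$. On the other hand,
\[
  \|\cD_\theta/\cD-1\|_\cD^2=e^{\varphi(2\theta)-2\varphi(\theta)}-1\le C\theta^2 .
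\]
By Cauchy--Schwarz, the tilt changes the first two moments of $\langle v,x\rangle$ by at
most $C\theta$. So the same variance is at least $1-C\theta$. Hence $\theta\ge c$, as
required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Let $p$ be normalized as in Lemma~\ref{lem:subexp}, and let $Y,Y'$ be its values under
$\cD,\cD'$. We must compare $\PP[Y\ge s]$ and $\PP[Y'\ge s]$ for all $s\in\R$. Put
$\Phi(\xi)=\E e^{i\xi Y}-\E e^{i\xi Y'}$ and $r=\lfloor k/4\rfloor$. For $j\le r$ we have
$\E|Y'|^j\le(\E Y^{2j})^{1/2}$. So by Lemma~\ref{lem:subexp}, there is an absolute constant
$K$ such that $|\Phi^{(j)}|\le2K^jj!$ and $\Phi^{(j)}(0)=0$ for all $j\le r$.

Following Bang~\cite{Bang}, let
\[
  \beta(\xi)\coloneqq\max\Big\{e^{-r},\ \max_{j<r}\frac{|\Phi^{(j)}(\xi)|}{2(eK)^jj!}\Big\}.
\]
The $j$-th fraction is at most $e^{-j}$ for every $j\le r$. If it attains the maximum, then
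$j\le\log(1/\beta)$, and its derivative is at most $eK(j+1)\beta$ in absolute value. So the
Lipschitz function $N=1+\log(1/\beta)$ satisfies $|N'|\le eKN$ almost everywhere, and
$N(0)=r+1$. It follows that
\[
  |\Phi'(\xi)|\le2eK\beta(\xi)\le C\exp(-re^{-eK|\xi|}).
\]

Take $U$ from Lemma~\ref{lem:U}, independent of $Y$ and $Y'$, with
$\ell=\lceil\log_2(1/\e)\rceil$ and $\lambda=\ell/\e^2$. Since $e_\ell(\ell)\ge2^\ell$, we
have $\PP[|U|>\e^2]=O(\e)$. By Fourier inversion, the distribution functions of $Y+U$ and
$Y'+U$ differ by at most
\[
  \int_{-B}^B|\Phi(\xi)/\xi|\,d\xi\le CB\exp(-re^{-eKB}).
\]
This is at most $\e$ once $k\ge e^{CB}$. In that case,
\[
  \PP[Y\ge s+2\e^2]-O(\e)\ \le\ \PP[Y'\ge s]\ \le\ \PP[Y\ge s-2\e^2]+O(\e).
\]
Finally, Fact~\ref{fact:CW} gives $\E|Y-s|\ge c$, and then $\PP[|Y-s|\le2\e^2]=O(\e)$.
\end{proof}

\subsection{A bound for arbitrary degree}
The decomposition into pieces, the polynomial majorants and the use of a wave operator in
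this section are taken from~\cite{DK}. What we add is the envelope in the next lemma, the
weighted estimate~\eqref{eq:weighted}, and the passage from band-limited functions to
moments. The two lemmas below are proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:envelope}
There is a log-concave probability density $\nu$ such that $\cD\le5\nu$, the function
$\log\nu$ is $2S$-Lipschitz, and $\E_\nu|x|^2\le Cn$.
\end{lemma}

\begin{lemma}[{analogous to \cite[Lemma 7]{DK}}]\label{lem:anti}
Let $\deg p\le d$ and $\Lambda>0$. Outside a set of $\nu$-measure at most $CSd/\Lambda$, we
have $|\nabla^jp(x)|\le\Lambda^j|p(x)|$ for all $j\ge1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Put $\Lambda=Sd/\e$, $L=\lceil\log_2\Lambda\rceil$, $t=2L$ and $R=\sqrt{n/\e}$. Recall that
$n\le S^2$.

\myparagraph{The pieces.}
Let $\Omega$ be the set of points $x$ that satisfy the derivative bounds of
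Lemma~\ref{lem:anti}, as well as $|x|\le R$ and $(\e/d)^d\le|p(x)|/\E_\nu|p|\le1/\e$. By
the two lemmas, Fact~\ref{fact:CW} and Markov's inequality, $\nu(\Omega^c)=O(\e)$.
Partition $\Omega$ into $O(dL)$ non-empty pieces $E$, on each of which $p$ has constant
sign and $a\le|p|\le2a$ for some $a>0$. Put $P_E=1+p/(2a)$ on negative pieces and
$P_E=1-p/(2a)$ on positive pieces. Then $0\le P_E\le1/2$ on $E$, and $P_E\ge1$ wherever $p$
is zero or has the other sign. By Taylor's formula, at distance at most $|u|$ from $E$ we
have
\begin{equation}\label{eq:PE}
  |P_E|\le\tfrac12+\big(e_d(\Lambda|u|)-1\big)\le\tfrac12\,e_d(\Lambda|u|)^2 .
\end{equation}

\myparagraph{The wave operator.}
Let $W_u$ be the Fourier multiplier with symbol $\cos(u|\xi|)$. It is a contraction on
$L_2(\R^n)$. By the Paley--Wiener theorem, it is convolution with a distribution supported
in the ball of radius $|u|$. So it also acts on locally square-integrable functions, and
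$W_u1=1$.

For a measurable set $E$, let $E_j=E\cap\{j\le\log\nu<j+1\}$, for $j\in\mathbb Z$. The
function $W_u\one_{E_j}$ is supported where $j-2S|u|\le\log\nu\le j+1+2S|u|$, and each
point lies in at most $2+4S|u|$ of these sets. Hence
\[
  \|W_u\one_E\|_\nu^2\le(2+4S|u|)\sum_je^{j+1+2S|u|}\vol(E_j)\le6e^{4S|u|}\nu(E).
\]
For large $u$ we need a second bound. As $\nu\ge(\max\nu)/e$ on a ball of radius $1/(2S)$,
we have $\max\nu\cdot\vol(\Omega)\le e(2SR)^n$. So if $E\subseteq\Omega$ or $E=\Omega^c$,
the contraction property gives
\[
  \|W_u\one_E\|_\nu\le1+\sqrt{e(2SR)^n}\le\sqrt\e\,e^{\ell_0}
\]
for an integer $\ell_0=O(nL)$. We have
$\min\{e^s,e^{\ell_0}\}\le(1+s/\ell_0)^{2\ell_0}\le e_{2\ell_0}(2s)$ for $s\ge0$. For such
sets $E$, the two bounds therefore combine to
\begin{equation}\label{eq:weighted}
  \|W_u\one_E\|_\nu\le3\sqrt{\nu(E)+\e}\cdot e_{2\ell_0}(4S|u|).
\end{equation}

Take $U$ from Lemma~\ref{lem:U} with $\lambda=2t\Lambda+4S$ and $\ell=2td+2\ell_0$. As
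$\log\ell=O(L)$, its characteristic function vanishes outside $[-B,B]$ for
$B\coloneqq C\Lambda L^2$. For $E\subseteq\Omega$, let $w_E=\E_U[W_U\one_E]$, and put
$w_0=1-w_\Omega=\E_U[W_U\one_{\Omega^c}]$. Minkowski's inequality, together with
\eqref{eq:trunc}, \eqref{eq:PE}, \eqref{eq:weighted} and $\cD\le5\nu$, gives
\begin{equation}\label{eq:small}
  \|P_E^t\,w_E\|_\cD^2=O(4^{-t})\ \text{ for every piece }E,\qquad\|w_0\|_\cD^2=O(\e).
\end{equation}

\myparagraph{Passing to $\cD'$.}
The Fourier transform of $w_E$ is that of $\one_E$ times $\E\cos(U|\xi|)$. So $w_E$ has a
continuous version $\int_{|\xi|\le B}e^{i\langle\xi,x\rangle}\hat w_E(\xi)\,d\xi$, which we
use from now on, and $\int|\hat w_E|\le(RB)^n=e^{O(nL)}$.

Let $P=1$, or $P=P_E^{2t}$ for a piece $E$. By~\eqref{eq:PE}, we have
$|P(x)|\le(1+\Lambda(|x|+R))^{4dt}$, so Fact~\ref{fact:BL} gives
$\|P\|_\cD\le e^{O(dtL)}$. Let $|\xi|\le2B$ and $2dt\le j\le k/2$. Expand
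$e^{i\langle\xi,x\rangle}$ to order $j-1$. The polynomial part, multiplied by $P$, has the
same expectation under $\cD$ and $\cD'$. The remainder is at most
$|\langle\xi,x\rangle|^j/j!$. By Cauchy--Schwarz, moment matching and Fact~\ref{fact:BL},
\[
  \big|\E_\cD[Pe^{i\langle\xi,x\rangle}]-\E_{\cD'}[Pe^{i\langle\xi,x\rangle}]\big|
  \le2\|P\|_\cD\,(CB/\sqrt j)^j .
\]
We have $(n+dt)L=O(B^2)$. Take $j$ to be a large constant times $B^2$, which our value of
$k$ permits, and integrate over $\xi$. We find that
\begin{equation}\label{eq:transfer}
  |\E_\cD[Pww']-\E_{\cD'}[Pww']|\le4^{-t}\le\e
\end{equation}
whenever each of $w,w'$ is $w_0$ or $w_{E'}$ for some $E'\subseteq\Omega$. In particular,
\eqref{eq:small} also holds under $\cD'$.

\myparagraph{Conclusion.}
Let $\chi=\one_{\{p\ge0\}}$. Let $w_+$ and $w_-$ be the sums of the $w_E$ over the positive
and the negative pieces, so that $w_++w_-+w_0=1$. Under either $\cD$ or $\cD'$,
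\[
  \|\chi w_-\|\le\sum_{E\text{ negative}}\|P_E^t\,w_E\|=O(dL2^{-t})=O(\e),
\]
and in the same way $\|(1-\chi)w_+\|=O(\e)$. Put $\psi=w_+^2+2w_+w_0$. Then
\[
  \chi-\psi=\chi w_0^2+\chi w_-(2-w_-)-(1-\chi)w_+(w_++2w_0).
\]
By Cauchy--Schwarz, $\E|\chi-\psi|=O(\e)$ under both distributions. By~\eqref{eq:transfer},
$|\E_\cD\psi-\E_{\cD'}\psi|\le3\e$. Hence $|\E_\cD\chi-\E_{\cD'}\chi|=O(\e)$.
\end{proof}

\appendix
\section{Technical details for the upper bounds}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:U}]
We use a product of sinc functions, as in a remark of~\cite{DK}. Let $U_0$ have density
proportional to
\[
  K(u)=\prod_{j=1}^{\ell+1}\Big(\frac{\sin(u/j)}{u/j}\Big)^2 .
\]
Its characteristic function vanishes for $|\xi|>2\sum_{j\le\ell+1}1/j$. We have $K\ge c$ on
$[-1,1]$, and $K(u)\le\min\{1,((j+1)!)^2u^{-2j-2}\}$ for $0\le j\le\ell$. For these $j$, it
follows that $\E|U_0|^j\le(\E U_0^{2j})^{1/2}\le C(j+1)!$. So $U=U_0/(2\lambda)$ satisfies
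$\E\,e_\ell(\lambda|U|)\le C\sum_j(j+1)2^{-j}\le C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Let $\rho=e^{-V}$ be the density of $\cD$, and let $\rho_r(x)=\max_{|y|\le r}\rho(x+y)$.
This function is jointly log-concave in $x$ and $r\ge0$. By Pr\'ekopa's theorem, the finite
function $\Psi(r)=\int\rho_r$ is log-concave. The sets $K_s=\{\rho\ge s\}$ are compact and
convex, and $\{\rho_r\ge s\}$ is the $r$-neighborhood of $K_s$. By Steiner's formula, the
difference quotients at $r=0$ of the volume of this neighborhood decrease to the surface
area of $K_s$. Dominated convergence and the coarea formula give
\[
  \Psi'(0)=\int_0^\infty\mathrm{area}(\partial K_s)\,ds=\int|\nabla\rho|=\E_\cD|\nabla V|\le S.
\]
As $\Psi(0)=1$, we get $\Psi(r)\le e^{Sr}$.

Now let $\tilde\rho(x)=\sup_y\rho(x+y)e^{-2S|y|}$. This function is log-concave, it is at
least $\rho$, and its logarithm is $2S$-Lipschitz. Moreover,
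\[
  \int\tilde\rho\le\sum_{j\ge0}e^{-2j}\,\Psi\big((j+1)/S\big)\le\sum_{j\ge0}e^{1-j}<5 .
\]
Take $\nu=\tilde\rho/\int\tilde\rho$, so that $\cD\le5\nu$. Isotropy of $\cD$ gives
$\nu(|x|^2\le2n)\ge1/10$. Fact~\ref{fact:CW}, applied to $|x|^2$, then yields
$\E_\nu|x|^2\le Cn$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
Let $q$ be a polynomial of degree at most $d$ on $\R^n$, and let $v\ne0$. On each line
$s\mapsto x+sv$, the maximum of $\nu$ is at most $\int|\partial_v\nu|\,ds$. Applying
Fact~\ref{fact:poly}(b) on each line and integrating over the lines gives
\[
  \nu\big(|\partial_vq|>\lambda|q|\big)\le\frac{Cd}\lambda\int|\partial_v\nu| .
\]
For a standard Gaussian vector $v$, the right side has expectation at most $CSd/\lambda$.

From here we follow~\cite{DK}. Let $Q=(p,\Lambda^{-1}\nabla p,\dots,\Lambda^{-d}\nabla^dp)$.
Take $q=\langle y,Q\rangle$, where $y$ is another standard Gaussian vector, independent of
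$v$. For fixed $x$, the variable $\partial_vq(x)$ has second moment $|\nabla Q(x)|^2$ and
fourth moment at most $9|\nabla Q(x)|^4$. By the Paley--Zygmund inequality,
$|\partial_vq(x)|\ge|\nabla Q(x)|/2$ with probability at least $1/16$. Also,
$|q(x)|>6|Q(x)|$ with probability at most $1/36$. Averaging over $v$ and $y$, we obtain
\[
  \nu\big(|\nabla Q|>12\lambda|Q|\big)\le CSd/\lambda .
\]
Choose $12\lambda=\Lambda/\sqrt2$. Since $|\nabla Q|^2=\Lambda^2(|Q|^2-p^2)$, outside the
exceptional set we have $|Q|^2\le2p^2$. This gives $|\nabla^jp|\le\Lambda^j|p|$ for all
$j\ge1$.
\end{proof}

\end{document}
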